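\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tO}{\widetilde O}

\title{Local Cubic Minimization Costs $\widetilde\Theta(\kappa)$ Hessian Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Third-order Newton methods and cubic federated surrogates require the local minimizer of a cubic polynomial in $n$ variables. Existing guarantees rely on semidefinite programming or a log-determinant barrier. We show that neither is needed when the minimizer is well conditioned. If the Hessian at the minimizer has condition number at most $\kappa$, a randomized ellipsoid method with quadratic cuts finds the minimizer from any starting point in $\tO(\kappa)$ steps, each as costly as one Hessian evaluation. The bound does not depend on the size of the cubic term, and for bounded $\kappa$ the running time is nearly linear in the number of coefficients. We also prove that $\Omega(\kappa)$ steps are necessary, so the $\sqrt\kappa$ rate of convex optimization is unattainable. The lower bound holds for deterministic methods with exact evaluations, and for randomized methods with inverse-polynomially accurate evaluations, which suffice for our method.
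\end{abstract}

\section{Introduction}

Third-order methods replace the quadratic model of Newton's method by a cubic one and move to a local minimizer of that model. The idea has been developed in optimization \cite{SZ,CZCZ} and, more recently, in statistics. Zhang \cite{Z1} uses cubic models to save synchronization rounds in federated estimation and to bring single-round estimators closer to the pooled-data estimator. All of these procedures rest on one subroutine. They must locate the local minimizer of a polynomial that is nonconvex, is unbounded below, and may have exponentially many critical points.

Ahmadi and Zhang \cite{AZ} showed that semidefinite programming solves this problem, although deciding whether a cubic has a critical point is NP-hard. Avoiding the semidefinite program is the first open direction listed in \cite{Z1}. The subsequent barrier method of \cite{Z2} works in the original variables and takes $\tO(\sqrt n)$ steps of cost $O(n^4)$, starting inside the region where the Hessian is positive definite. Cutting-plane methods \cite{JLSW} over the same region take $\tO(n)$ steps of cost $O(n^3)$. Faster path-following methods for general semidefinite programs \cite{JKLPS,SoZ} still have iteration counts polynomial in the size of the program. First-order methods for matrix inequalities \cite{AK} avoid this, but depend polynomially on a width parameter, which here grows with the cubic term.

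By comparison, an ordinary Newton step costs $O(n^3)$, the time needed to read the polynomial. Newton's method has no global guarantee, however. In the experiments of \cite{Z2}, it converged to the wrong critical point on 172 of the 1429 instances that had a local minimum. That paper asks whether a method can have the cost of Newton's method on instances with a local minimum while keeping the guarantees of the barrier method. We answer this question in terms of one parameter, the condition number $\kappa$ of the Hessian \emph{at the minimizer}.

We make three contributions. First, we give a method that finds the minimizer from an arbitrary starting point with $\tO(\kappa)$ tensor contractions, each of which costs as much as evaluating a Hessian. Nothing is assumed about the polynomial away from the minimizer. The region of convexity may be arbitrarily small, and other critical points may lie arbitrarily close to the solution. Second, we prove that $\Omega(\kappa)$ rounds of contractions are necessary, even when the Hessian at the starting point is the identity. The dependence on $\kappa$ can therefore be neither removed nor accelerated. Third, we prove a sampling inequality that underlies the upper bound: logarithmically many copies of a symmetric Gaussian matrix control its second moment in a metric built from those same copies, whatever the covariance.

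Several ingredients have precedents. Combining quadratic inequalities that hold at the optimum is the principle of geometric descent \cite{BLS}. Our measure of progress is a Schatten-norm potential of the kind used in matrix multiplicative weights \cite{AK,ALO}, and the use of squared constraints to control a bilinear term is related to area convexity \cite{Sh}. The sampling inequality uses the matrix Dyson equation \cite{HRS} and matrix concentration \cite{Tr}. The lower bound uses a randomly rotated chain \cite{Ne,WS} and the embedding of a matrix inequality in a cubic from \cite{AZ}. Chains with cubic couplings give lower bounds for Hessian-based \emph{convex} optimization in \cite{ASS,SF}. Those constructions cannot give a bound linear in $\kappa$ for uniformly well-conditioned convex functions, where accelerated gradient descent applies.

Section~\ref{sec:prelim} describes the problem and the access model, and Section~\ref{sec:method} presents the method. Section~\ref{sec:theory} states the upper and lower bounds and their consequences for third-order procedures. Section~\ref{sec:conclusion} discusses limitations. The proofs are in the appendices.

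\section{Preliminaries}\label{sec:prelim}

\subsection{Cubic polynomials and their local minimizers}

Let $n\ge2$ and
\[
p(x)=b^\top x+\tfrac12x^\top Qx+\tfrac16T[x,x,x],\qquad x\in\R^n,
\]
where $Q$ and $T$ are symmetric. For a vector $u$ and a symmetric matrix $V$, define the matrix $T[u]$ and the vector $T[V]$ by
\[
T[u]_{ij}=\sum_lT_{ijl}u_l,\qquad T[V]_i=\sum_{j,l}T_{ijl}V_{jl}.
\]
Then $T[u]v=T[v]u$ and $\langle V,T[u]\rangle=T[V]^\top u$. The Hessian and gradient of $p$ are
\[
H_x=Q+T[x],\qquad g_x=b+Qx+\tfrac12T[x]x.
\]
Unlabeled norms are Euclidean or spectral, $\|u\|_M^2=u^\top Mu$, and $\|T\|=\max_{\|u\|=1}\|T[u]\|$. The letter $C$ denotes an absolute constant whose value may change. The notation $\tO$ hides factors logarithmic in the dimension, condition number, relative accuracy and failure probability.

A cubic has at most one strict local minimizer, and its Hessian there is positive definite \cite[Section~3]{AZ}. We assume that numbers $\mu,L,R>0$ are known for which the following hold.

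\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=*]
\item The polynomial $p$ has a strict local minimizer $x^\star$, and $\mu I\preceq H_{x^\star}\preceq LI$. We write $\kappa=L/\mu$.
\item The minimizer satisfies $\|x^\star\|\le R$.
\end{enumerate}

The starting point is the origin, which loses no generality. Since the Hessian is affine, integrating it along a segment gives the exact identity
\begin{equation}\label{eq:mid}
2g_x=(H_x+H_{x^\star})(x-x^\star)\qquad\text{for all }x.
\end{equation}
We also use the following standard test.

\begin{lem}\label{lem:test}
Suppose that $\|T\|\le\tau$, that $H_x\succeq\lambda I$ with $\lambda>0$, and that $\|g_x\|<\lambda^2/(8\tau)$. Then $p$ has a strict local minimizer $x'$ with $\|x'-x\|<\lambda/(2\tau)$ and $\|H_{x'}-H_x\|\le\lambda/2$.
\end{lem}

\begin{proof}
On the ball of radius $\rho=\lambda/(2\tau)$ around $x$, the Hessian is within $\lambda/2$ of $H_x$. On its boundary, $p-p(x)\ge\lambda\rho^2/4-\|g_x\|\rho>0$. The minimum over the ball is therefore interior.
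\end{proof}

\subsection{Access to the cubic term}

The coefficients $b$ and $Q$ are given. A \emph{contraction} is an evaluation of $T[u]$ or $T[V]$. The first operation is a Hessian evaluation. The second is its adjoint, since $T[V]$ is the gradient of $x\mapsto\langle V,H_x\rangle$. Each costs $O(n^3)$ arithmetic operations and returns at most $n^2$ linear functionals of $T$.

For the lower bound we allow more. In one \emph{round}, an algorithm chooses a batch of arbitrary linear functionals of $T$ and receives their values. Access is \emph{$\delta$-accurate} if the values in each round are those of some symmetric tensor $\widetilde T$ with $\|\widetilde T-T\|_F\le\delta$. The tensor $\widetilde T$ may depend on the queries. Contractions then have errors at most $\delta\|u\|$ and $\delta\|V\|_F$.

\section{An Ellipsoid Method with Quadratic Cuts}\label{sec:method}

A linear cut gives information about one direction, which is why the number of steps of a cutting-plane method grows with $n$. Our cuts are quadratic inequalities, and they act on all long axes of an ellipsoid at once. The iterates need not lie in the region where $p$ is convex.

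\subsection{The ellipsoid}

Let $q=\lceil\log_2n\rceil$. We maintain an ellipsoid
\[
\{x:\|x-c\|_\Theta\le r\},\qquad \Theta\succ0,\qquad \tr\Theta^{-q}=1,
\]
that contains $x^\star$. The normalization implies $\Theta\succeq I$, so $\|c-x^\star\|\le r$. Initially the ellipsoid is the ball in C2, with $c=0$, $\Theta=n^{1/q}I$ and $r=n^{1/(2q)}R\le2R$.

At each iteration we replace $p$ by $z\mapsto p(c+rz)/(Lr^2)$. In the rest of this section, $T$, $H_z$ and $g_z$ refer to this rescaled polynomial. Its minimizer $z^\star$ and the Hessian $A=H_{z^\star}$ satisfy
\begin{equation}\label{eq:normal}
\|z^\star\|_\Theta\le1,\qquad \kappa^{-1}I\preceq A\preceq I.
\end{equation}
The matrix $W=\Theta^{-q-1}$ concentrates its weight on the long axes. By the power mean inequality,
\[
\tfrac12\le n^{-1/q}\le\tr W\le1.
\]

\subsection{The cut}

Let $\eta=1/72$, and let $k$ be a sample size. The cut is built in three steps.

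\begin{enumerate}
\item Draw independent $v_1,\dots,v_k\sim N(0,W)$. Evaluate $H_0$ and $Y_j=T[v_j]$. These determine the convex quadratic
\[
F(z)=\frac1k\sum_{j=1}^k\|H_zv_j\|^2=\frac1k\sum_{j=1}^k\|H_0v_j+Y_jz\|^2.
\]
\item Form
\[
M=I+\frac\eta k\sum_{j=1}^kY_j^2,\qquad P=M^{-1},\qquad V=\tfrac12(PW+WP),\qquad\beta=\tr\{(I-P)W(I-P)\}.
\]
Evaluate $T[V]$, which determines the affine function $z\mapsto\langle V,H_z\rangle$. Compute the minimizer of $\psi(z)=\|z\|^2+\eta F(z)-6\eta\langle V,H_z\rangle$, namely
\[
x=\eta P\Big(3T[V]-\frac1k\sum_{j=1}^kY_jH_0v_j\Big).
\]
\item Evaluate $H_x$ and $g_x$, and put $B(z)=2g_x+H_x(z-x)$.
\end{enumerate}
The cut is the inequality $\ell(z)\le0$, where
\begin{equation}\label{eq:cut}
\ell(z)=\eta\Big[F(z)-6\langle V,H_z\rangle-3\beta+\frac1{4\kappa}\Big]+6\eta\Big[\|B(z)\|^2+(z-x)^\top B(z)\Big].
\end{equation}

Both brackets come from the inequality $A^2\preceq A$. The first applies it to the sampled directions. The second applies it to $x-z^\star$, because \eqref{eq:mid} gives $B(z^\star)=A(x-z^\star)$. The second bracket can be nonconvex when $H_x$ has negative eigenvalues. The weights are chosen so that the first bracket compensates for this negative curvature.

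\subsection{The update}

The next ellipsoid is
\begin{equation}\label{eq:update}
\{z:\ z^\top\Theta z+\ell(z)/q\le1\},
\end{equation}
written in the original coordinates and normalized so that $\tr\Theta^{-q}=1$. The method returns $c$ as soon as $r\le\varepsilon$. It also stops if \eqref{eq:update} is empty or after $t_{\max}$ iterations. An iteration uses $k+3$ contractions in three rounds, together with $O(k+\log q)$ products, inversions and factorizations of $n\times n$ matrices.

\section{Complexity Theory}\label{sec:theory}

\subsection{Global convergence}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that C1 and C2 hold. Given $0<\varepsilon\le R$ and $0<\alpha<1$, set
\[
t_{\max}=\big\lceil600\,\kappa q\log(2R/\varepsilon)\big\rceil,\qquad k=\big\lceil96\log\{(n+3)t_{\max}/\alpha\}\big\rceil.
\]
With probability at least $1-\alpha$, the method returns $c$ with $\|c-x^\star\|\le\varepsilon$. It uses $O(\kappa\log n\log(2R/\varepsilon))$ rounds, $\tO(\kappa)$ contractions and $\tO(\kappa n^3)$ arithmetic operations. The conclusion also holds under $\delta$-accurate access whenever
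\[
\delta\le\frac LR\,\Xi^{-C},\qquad \Xi=\kappa k\Big(1+\frac{\|T\|R}{L}\Big)\frac R\varepsilon.
\]
\end{theorem}

The size of $T$ affects the required precision but not the number of steps. The proof, in Appendix~\ref{app:upper}, shows that each cut is valid and reduces $r$ by a factor $\exp\{-1/(600\kappa q)\}$. The main difficulty is that $x$ depends on the samples, while its Hessian may be very large in unsampled directions. The sampling inequality shows that such directions are either controlled by $F$ or already removed by $M$.

Conditions C1 and C2 need not be verified in advance. When they hold and $\varepsilon\le\mu^2/(100L\|T\|_F)$, a successful output passes the test of Lemma~\ref{lem:test} with $\lambda=\mu/2$ and $\tau=\|T\|_F$. If the test fails, one can turn to the methods of \cite{AZ,Z2}.

\subsection{Acceleration is impossible}

\begin{theorem}[Lower bound]\label{thm:lower}
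There are absolute constants $c_0,C>0$ with the following property. Let $\kappa\ge C$, $K\ge1$ and $0<\delta\le1$. Then there are $n\le(K\kappa/\delta)^C$ and $R\le\sqrt\kappa$ such that the statements below hold for the class $\mathcal P$ of cubics on $\R^n$ that have $Q=I$ and $\|T\|\le C\kappa^2$ and satisfy C1 and C2 with $\mu=1/8$ and $L=\kappa/8$.

Consider any algorithm that uses at most $c_0\kappa$ rounds, each with at most $Kn^2$ linear functionals of $T$, and let $\widehat x$ be its output.
\begin{enumerate}[label=(\alph*)]
\item If the algorithm is randomized, there are $p\in\mathcal P$ and $\delta$-accurate answers for which $\|\widehat x-x^\star\|>R/3$ with probability at least $0.9$.
\item If the algorithm is deterministic, there is $p\in\mathcal P$ for which $\|\widehat x-x^\star\|>R/3$ even with exact answers.
\end{enumerate}
\end{theorem}

For large $\kappa$, take $\delta$ to be a sufficiently large fixed power of $1/\kappa$. Then $n\le\kappa^{O(1)}$, and Theorem~\ref{thm:upper} applies to $\mathcal P$ at this precision. The two theorems thus match in a common model. With polylogarithmically many contractions per round, reaching error $R/3$ takes between $\Omega(\kappa)$ and $O(\kappa\log\kappa)$ rounds. Part (a) also shows that, at inverse-polynomial precision, no method finds every strict local minimizer with polylogarithmically many Hessian evaluations.

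The construction in Appendix~\ref{app:lower} is a chain of $\Theta(\kappa)$ hidden directions, and each round reveals one link. In the usual chains, the Hessian at the solution couples only neighboring links, and the solution decays over $O(\sqrt\kappa)$ of them. Here each link also carries a large subspace, and one hidden direction in each subspace is coupled to the last link. These long-range couplings keep the Hessian well conditioned, but they cannot be observed before the end of the chain is reached.

Table~\ref{tab:rates} compares the available bounds. The first three methods apply to more instances and do not depend polynomially on $\kappa$. Ours has the smallest arithmetic bound in the table when $\kappa\ll n$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcc}
\toprule
Method & Starting point & Iterations & Arithmetic\\
\midrule
Lifted program, generic solver \cite{AZ,Z2} & Arbitrary & $\tO(\sqrt n)$ & $\tO(n^{6.5})$\\
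Barrier method \cite{Z2} & Near the central path & $\tO(\sqrt n)$ & $\tO(n^{4.5})$\\
Cutting planes \cite{JLSW} & Arbitrary & $\tO(n)$ & $\tO(n^4)$\\
\midrule
Theorem~\ref{thm:upper} & Arbitrary & $\tO(\kappa)$ & $\tO(\kappa n^3)$\\
Theorem~\ref{thm:lower} & Identity Hessian & $\Omega(\kappa)$ & --\\
\bottomrule
\end{tabular}
\caption{Cost of finding a strict local minimizer, with classical matrix multiplication. The last row counts rounds in dimension polynomial in $\kappa$.}
\label{tab:rates}
\end{table}

\subsection{Third-order Newton steps and federated surrogates}

In a third-order Newton step, $Q$ is the Hessian of the objective at the current iterate and can serve as a preconditioner. The relevant $\kappa$ then measures only how much the curvature of the model changes along the step.

\begin{cor}\label{cor:newton}
Suppose that $Q\succ0$ and that $p$ has a strict local minimizer with $\mu Q\preceq H_{x^\star}\preceq LQ$ for known $\mu$ and $L$. With high probability, a point $c$ with $\|c-x^\star\|_Q\le\varepsilon\|b\|_{Q^{-1}}$ can be found with $\tO(L/\mu)$ contractions and $\tO((L/\mu)n^3)$ arithmetic operations.
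\end{cor}

\begin{proof}
Change variables so that $Q=I$. This adds $O(n^3)$ operations to each contraction. By \eqref{eq:mid} at $x=0$, we have $x^\star=-2(I+H_{x^\star})^{-1}b$, so C2 holds with $R=2\|b\|$. Now apply Theorem~\ref{thm:upper}.
\end{proof}

After a change of sign, the corollary applies to the central-server surrogate, the calibration criterion and the federated Newton model of \cite{Z1}, whenever they satisfy its hypotheses. The coordinator already holds the tensor in those procedures, so no communication is added.

When the data are at hand, the tensor need not be formed. For a generalized linear model with $N$ observations, $T=\sum_iw_i\xi_i^{\otimes3}$ for scalar weights $w_i$ and covariates $\xi_i$. Hence
\[
T[u]=\sum_iw_i(\xi_i^\top u)\xi_i\xi_i^\top,\qquad T[V]=\sum_iw_i(\xi_i^\top V\xi_i)\xi_i.
\]
A third-order step then costs $\tO((L/\mu)(Nn^2+n^3))$, compared with $O(Nn^2+n^3)$ for a second-order step.

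\section{Conclusion}\label{sec:conclusion}

We have shown that the cost of local cubic minimization is governed by the Hessian at the minimizer. Order $\kappa$ contractions suffice, up to logarithmic factors, from any starting point and for a cubic term of any size. In polynomial dimension, order $\kappa$ are also necessary.

The results have limitations. The method assumes a strict local minimizer, so it does not replace the barrier method for models that have none or only degenerate ones. We count real arithmetic operations, have not optimized the constants, and have not run numerical experiments. The lower bound concerns access through linear measurements and is not a lower bound on running time. For randomized algorithms, it is proved under inverse-polynomial precision and not for exact answers.

Two questions remain. One is whether Theorem~\ref{thm:lower}(a) holds with exact contractions. The other is the optimal number of contractions as a function of $n$ when $\kappa$ is unrestricted, for which our lower bound is only a small power of $n$.

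\begin{thebibliography}{99}\small
\bibitem{AZ} A. A. Ahmadi and J. Zhang. Complexity aspects of local minima and related notions. \emph{Advances in Mathematics}, 397, 2022.
\bibitem{ALO} Z. Allen-Zhu, Z. Liao, and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In \emph{STOC}, 2015.
\bibitem{ASS} Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Mathematical Programming}, 178, 2019.
\bibitem{AK} S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In \emph{STOC}, 2007.
\bibitem{Bh} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BLS} S. Bubeck, Y. T. Lee, and M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.
\bibitem{CZCZ} Y. Cai, W. Zhu, C. Cartis, and G. Zardini. A globally convergent third-order Newton method via unified semidefinite programming subproblems. arXiv:2603.09682, 2026.
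\bibitem{HRS} J. W. Helton, R. Rashidi Far, and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. \emph{International Mathematics Research Notices}, 2007.
\bibitem{JKLPS} H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, and Z. Song. A faster interior point method for semidefinite programming. In \emph{FOCS}, 2020.
\bibitem{JLSW} H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. In \emph{STOC}, 2020.
\bibitem{Ne} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{SF} Optimal oracle complexity of superfast convex methods. arXiv:2612.25554, 2026.
\bibitem{Sh} J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{STOC}, 2017.
\bibitem{SZ} O. Silina and J. Zhang. An unregularized third order Newton method. arXiv:2209.10051, 2022.
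\bibitem{SoZ} Z. Song and R. Zhang. A matrix Lee--Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.
\bibitem{Tr} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem{Z1} J. Zhang. Enhancing federated learning methods with third-order optimization. arXiv:2611.39291, 2026.
\bibitem{Z2} J. Zhang. Interior point methods for local cubic minimization. arXiv:2612.10586, 2026.
\end{thebibliography}

\appendix

\section{Proof of the Upper Bound}\label{app:upper}

We use two published inequalities. The first is a consequence of Lieb's concavity theorem \cite[Corollary~3.3]{Tr}. For a fixed symmetric matrix $D$ and a random symmetric matrix $X$,
\begin{equation}\label{eq:lieb}
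\E\tr e^{D+X}\le\tr\exp(D+\log\E e^X).
\end{equation}
The second is the Lieb--Thirring inequality \cite[Section~IX.2]{Bh}. For positive definite $D,X$ and an integer $q\ge1$,
\begin{equation}\label{eq:LT}
\tr(D^{1/2}XD^{1/2})^q\le\tr(D^qX^q).
\end{equation}

\subsection{The Sampling Inequality}

\begin{lem}\label{lem:sample}
Let $(Y,\xi)$ be jointly Gaussian and centered, where $Y$ is a symmetric $n\times n$ matrix and $\xi\in\R^n$. Let $(Y_j,\xi_j)$, $j\le k$, be independent copies, and put $M=I+\frac1k\sum_jY_j^2$. With probability at least $1-(n+1)e^{-k/96}$, all $z\in\R^n$ satisfy
\[
\E_{Y,\xi}\|Yz+\xi\|_{M^{-1}}^2\le4\Big(\|z\|^2+\frac1k\sum_j\|Y_jz+\xi_j\|^2\Big).
\]
\end{lem}

\begin{proof}
The continuous map $S\mapsto I+\E[YS^{-1}Y]$ sends the compact convex set $\{I\preceq S\preceq I+\E Y^2\}$ into itself. By Brouwer's theorem, there is a deterministic $S\succeq I$ with
\[
S=I+\E[YS^{-1}Y].
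\]
Define the $n\times(n+1)$ matrix $X=S^{-1/2}[\,Y\ \ \xi\,]$, and let
\[
J=\operatorname{diag}(I_n,0),\qquad\Sigma=J+\E X^\top X.
\]
The upper left block of $\Sigma$ is $S$. If $\xi=0$ almost surely, delete the last column of $X$ throughout. Otherwise $\Sigma\succ0$, and block inversion gives
\[
\Sigma^{-1}=\operatorname{diag}(S^{-1},0)+ww^\top\qquad\text{with }w^\top\Sigma w=1.
\]
Put $G=X\Sigma^{-1/2}$. Then $\E G^\top G\preceq I$. Since $Y$ is symmetric and $\E\|Xw\|^2\le w^\top\Sigma w=1$, we also have
\[
\E GG^\top=S^{-1/2}\E[YS^{-1}Y]S^{-1/2}+\E(Xw)(Xw)^\top\preceq2I.
\]

We next bound the fourth moment. Write
\[
\mathcal D=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}=\sum_i\gamma_iD_i,
\]
with independent standard normal $\gamma_i$ and symmetric $D_i$. The bounds above give $\sum_iD_i^2\preceq2I$. Wick's formula gives
\[
\E\mathcal D^4=\sum_{i,j}\big(D_i^2D_j^2+D_iD_j^2D_i+D_iD_jD_iD_j\big).
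\]
Each of the first two sums has norm at most $4$. For a unit vector $u$, the third contributes
\[
\sum_{i,j}\langle D_jD_iu,D_iD_ju\rangle\le\sum_{i,j}\|D_jD_iu\|^2\le4.
\]
Thus $U=G^\top G$ satisfies $\E U^2\preceq12I$.

For $\theta>0$ we have $e^{-\theta U}\preceq I-\theta U+\theta^2U^2/2$, and hence $\log\E e^{-\theta U}\preceq-\theta\,\E U+6\theta^2I$. Applying \eqref{eq:lieb} once for each copy $U_j$ yields
\[
\E\tr\exp\Big\{\theta\sum_j(\E U-U_j)\Big\}\le(n+1)e^{6k\theta^2}.
\]
Take $\theta=1/24$. By Markov's inequality, $\frac1k\sum_jU_j\succeq\E U-\frac12I$ except with probability $(n+1)e^{-k/96}$. This event is equivalent to
\begin{equation}\label{eq:half}
J+\frac1k\sum_jX_j^\top X_j\succeq\tfrac12\Sigma.
\end{equation}
The upper left block of \eqref{eq:half}, together with $S^{-1}\preceq I$, shows that $M\succeq S/2$. For $\widehat z=(z,1)$, we conclude that
\[
\E\|Yz+\xi\|_{M^{-1}}^2\le2\,\E\|X\widehat z\|^2\le2\,\widehat z^\top\Sigma\widehat z\le4\Big(\|z\|^2+\frac1k\sum_j\|X_j\widehat z\|^2\Big).
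\]
Finally, $\|X_j\widehat z\|\le\|Y_jz+\xi_j\|$ because $S\succeq I$.
\end{proof}

\subsection{Progress Made by a Quadratic Cut}

For a quadratic $\ell(z)=z^\top\Delta z+2f^\top z+\ell_0$ with $I+\Delta\succ0$, define
\begin{equation}\label{eq:gain}
\begin{aligned}
\mathcal G_0&=\min_z\{\|z\|^2+\ell(z)\}=\ell_0-f^\top(I+\Delta)^{-1}f,\\
\mathcal G_1&=\E_{v\sim N(0,W)}\min_y\{\|v-y\|^2+y^\top\Delta y\}=\langle W,I-(I+\Delta)^{-1}\rangle.
\end{aligned}
\end{equation}
We call $\mathcal G=\mathcal G_0+\mathcal G_1$ the \emph{gain} of $\ell$.

\begin{lem}\label{lem:update}
Let $\tr\Theta^{-q}=1$ and $W=\Theta^{-q-1}$. If the set \eqref{eq:update} is nonempty, it equals $\{z:\|z-c_+\|_{\Theta_+}\le r_+\}$ with $\tr\Theta_+^{-q}=1$ and $r_+\le e^{-\mathcal G/(2q)}$.
\end{lem}

\begin{proof}
Put $\Theta'=\Theta+\Delta/q$ and $D=\Theta^{-1/2}\Delta\Theta^{-1/2}$. Since $\Theta\succeq I$, both $\Theta'$ and $I+D$ are positive definite. By \eqref{eq:LT} and Bernoulli's inequality,
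\[
\tr(\Theta')^{-q}\le\tr\{\Theta^{-q}(I+D/q)^{-q}\}\le\tr\{\Theta^{-q}(I+D)^{-1}\}=\langle W,\Theta(\Theta+\Delta)^{-1}\Theta\rangle.
\]
We have $\langle W,\Theta\rangle=1$ and
\[
v^\top\{\Theta-\Theta(\Theta+\Delta)^{-1}\Theta\}v=\min_y\{\|v-y\|_\Theta^2+y^\top\Delta y\}.
\]
Using $\Theta\succeq I$ again, we obtain $\tr(\Theta')^{-q}\le1-\mathcal G_1\le e^{-\mathcal G_1}$. Therefore $\phi=\{\tr(\Theta')^{-q}\}^{-1/q}$ is at least $e^{\mathcal G_1/q}$.

The minimum $m_0$ of $z^\top\Theta z+\ell(z)/q$ is at least $\mathcal G_0/q$, because $\Theta\succeq I/q$. Let $c_+$ attain it. The set \eqref{eq:update} then has the stated form with $\Theta_+=\Theta'/\phi$ and
\[
r_+^2=(1-m_0)/\phi\le e^{-\mathcal G/q}.\qedhere
\]
\end{proof}

\subsection{Validity and Gain of the Cut}

\begin{lem}\label{lem:cut}
Suppose that \eqref{eq:normal} holds and that contractions are exact. With probability at least $1-(n+3)e^{-k/96}$, the cut \eqref{eq:cut} satisfies
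\[
\ell(z^\star)\le-\frac1{288\kappa},\qquad\mathcal G\ge\frac1{288\kappa},
\]
and the samples satisfy $\frac1k\sum_j\|v_j\|^2\le2$.
\end{lem}

\begin{proof}
Throughout, $v\sim N(0,W)$ is independent of the samples, and $\E$ averages over $v$ only.

\emph{The good event.} Let $a=\langle W,A\rangle$, so that $a\ge1/(2\kappa)$. The variable $v^\top Av/a$ is a convex combination of $\chi_1^2$ variables. Jensen's inequality gives $\E e^{v^\top Av/(4a)}\le\sqrt2$. Hence
\[
\frac1k\sum_jv_j^\top Av_j\le2a
\]
except with probability $(2/e)^{k/2}\le e^{-k/96}$. The same argument with $I$ in place of $A$ bounds $\frac1k\sum_j\|v_j\|^2$. Next apply Lemma~\ref{lem:sample} to $Y=\sqrt\eta\,T[v]$ and $\xi=\sqrt\eta\,H_0v$. Since $Yz+\xi=\sqrt\eta\,H_zv$, and since that lemma holds for all $z$ at once, we get
\begin{equation}\label{eq:key}
\eta\,\E\|H_xv\|_P^2\le4\{\|x\|^2+\eta F(x)\}.
\end{equation}
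We assume these three events from now on.

\emph{Validity.} Since $A^2\preceq A$, we have $F(z^\star)\le2a$. Also $\beta=\E\|v-Pv\|^2$, so
\[
2\langle V,A\rangle=\E\big[\|v\|_A^2+\|Pv\|_A^2-\|v-Pv\|_A^2\big]\ge a-\beta.
\]
At $z^\star$, the first bracket of \eqref{eq:cut} is therefore at most
\[
2a-3(a-\beta)-3\beta+\frac1{4\kappa}\le-\frac1{4\kappa}.
\]
By \eqref{eq:mid}, the second bracket equals $(x-z^\star)^\top(A^2-A)(x-z^\star)\le0$. This proves the first claim.

\emph{The term $\mathcal G_0$.} The second bracket is always at least $-\|z-x\|^2/4$, and $\psi(z)\ge\psi(x)+\|z-x\|^2$. Since $6\eta/4\le1$,
\begin{equation}\label{eq:G0}
\mathcal G_0\ge\|x\|^2+\eta F(x)-6\eta\langle V,H_x\rangle-3\eta\beta+\frac\eta{4\kappa}.
\end{equation}

\emph{The term $\mathcal G_1$.} Write $H=H_x$. The quadratic part of $\ell$ is
\[
\Delta=M-I+6\eta(H^2+H),
\]
so $I+\Delta\succeq(1-\frac32\eta)I\succeq\frac12I$. Fix $v$ and $y$, and put
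\[
d=\|v-y\|^2+y^\top(M-I)y=\|y-Pv\|_M^2+v^\top(I-P)v.
\]
Then $d$ is at least each of $\|v-y\|^2$, $\|y-Pv\|_M^2$ and $\|v-Pv\|^2$. From the identity
\[
y^\top Hy=v^\top PHv+(y-Pv)^\top Hv+(y-v)^\top Hy
\]
we obtain
\[
\|Hy\|^2+y^\top Hy\ge v^\top PHv-\sqrt d\,\|Hv\|_P-d/4.
\]
Since $6\eta\sqrt d\,\|Hv\|_P\le d/2+18\eta^2\|Hv\|_P^2$ and $\frac12-\frac32\eta\ge3\eta$, it follows that
\[
\|v-y\|^2+y^\top\Delta y\ge3\eta\|v-Pv\|^2+6\eta\,v^\top PHv-18\eta^2\|Hv\|_P^2.
\]
The right side does not involve $y$. Minimizing over $y$ and averaging over $v$ gives
\begin{equation}\label{eq:G1}
\mathcal G_1\ge3\eta\beta+6\eta\langle V,H_x\rangle-18\eta^2\,\E\|H_xv\|_P^2.
\end{equation}
Add \eqref{eq:G0} and \eqref{eq:G1}. By \eqref{eq:key} and $72\eta=1$, the sum is at least $\eta/(4\kappa)=1/(288\kappa)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Call an iteration \emph{good} if its computed cut has $\ell(z^\star)\le0$ and gain at least $1/(300\kappa)$. After a good iteration, the new ellipsoid contains $x^\star$. By Lemma~\ref{lem:update}, the iteration multiplies $r$ by at most $\exp\{-1/(600\kappa q)\}$. Since $r\le2R$ initially, $t_{\max}$ good iterations give $r\le\varepsilon$. With exact contractions, Lemma~\ref{lem:cut} and a union bound show that all iterations are good with probability at least $1-\alpha$. The operation counts follow from Section~\ref{sec:method}.

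It remains to treat $\delta$-accurate access. Consider an iteration preceded only by good ones, so that $\varepsilon<r\le2R$ and $\|c\|\le3R$. Fix samples for which the conclusions of Lemma~\ref{lem:cut} hold. We compare the computed cut with the exact cut built from the same ellipsoid and samples. Call a quantity \emph{moderate} if its norm is at most $\Xi^{O(1)}$, and put $\delta'=\delta R/L$.

The rescaled tensor is moderate. So are $H_0$ and $g_0$, because $\|z^\star\|\le1$, and so are the $v_j$. The matrices $W$ and $V$ have trace norm at most one. A $\delta$-accurate answer determines the rescaled $Y_j$ and $T[V]$, and the rescaled $H_z$ and $g_z$ at any moderate $z$, with error at most $\delta'\Xi^{O(1)}$.

The coefficients $(\Delta,f,\ell_0)$ are obtained from these quantities by a bounded number of sums, products, averages over $j$, inner products with $W$ or $V$, and one inversion. The inverted matrix satisfies $M\succeq I$ whether or not the answers are exact, and inversion is $1$-Lipschitz on such matrices. The exact coefficients are therefore moderate, and the computed ones differ from them by at most $\delta'\Xi^{O(1)}$. These estimates use only spectral norms and the trace norms of $W$ and $V$, so no factor of $n$ appears.

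Both cuts satisfy $I+\Delta\succeq\frac12I$. By \eqref{eq:gain}, their gains differ by at most $\delta'\Xi^{O(1)}$, and so do their values at $z^\star$. If the exponent $C$ in the theorem is large enough, both differences are below $10^{-4}/\kappa$. Since $\frac1{288}-10^{-4}>\frac1{300}$, the iteration is good. The union bound applies as before. \qed

\section{Proof of the Lower Bound}\label{app:lower}

\subsection{The Hard Polynomial}

Let $m\ge2$ and $\nu\ge5$ be integers. Split $\R^n$, where $n=(2m+1)\nu^3$, into orthogonal subspaces $X_0,\dots,X_m,E_1,\dots,E_m$ of dimension $\nu^3$. Choose the following at random, independently across subspaces.
\begin{itemize}
\item The vector $a_j$ is a uniform unit vector in $X_j$.
\item The matrix $J_j$ is a uniformly rotated symmetric matrix supported on $E_j$. Its nonzero eigenvalues are $+1$ and $-1$, each with multiplicity $\nu^2$.
\item The vector $e_j$ is a uniform unit vector in the $+1$ eigenspace of $J_j$.
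\end{itemize}
Define the linear forms
\[
t_j=a_j^\top x\quad(0\le j<m),\qquad t_m=a_m^\top x/\sqrt m,\qquad s_j=e_j^\top x\quad(1\le j\le m),
\]
and the constants
\[
\Lambda=30m,\qquad\sigma_j=\sqrt{1+2j/\Lambda},\qquad\bar\sigma=\sum_{j=1}^m\sigma_j^2\le\tfrac{16}{15}m,\qquad\gamma=2m+\tfrac\Lambda2-2\bar\sigma.
\]
The polynomial is
\[
p(x)=\tfrac12\|x\|^2-\tfrac\Lambda2t_0+\sum_{j=0}^{m+1}p_j(x),
\]
with cubic forms
\begin{align*}
p_0&=\tfrac\Lambda3t_0^3,\\
p_j&=\tfrac\Lambda2\,t_j(t_j-t_{j-1})^2+\tfrac\Lambda2(t_j-t_{j-1})\,x^\top J_jx\qquad(1\le j\le m),\\
p_{m+1}&=\tfrac{3\Lambda}2\,t_m\sum_{j=1}^m(s_j-\sigma_jt_m)^2-t_m^2\sum_{j=1}^m\sigma_js_j-\tfrac\gamma3t_m^3.
\end{align*}
Here $Q=I$. In terms of the unit vectors and the $J_j$, the cubic part is a sum of $O(m)$ monomials with coefficients $O(m)$. Hence $\|T\|\le Cm^2$.

\begin{lem}\label{lem:hard}
The point
\[
x^\star=\sum_{j<m}a_j+\sqrt m\,a_m+\sum_{j=1}^m\sigma_je_j
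\]
is a critical point of $p$. It satisfies $\|x^\star\|\le1.76\sqrt m$ and $\frac12I\preceq H_{x^\star}\preceq CmI$.
\end{lem}

\begin{proof}
We have $\|x^\star\|^2=2m+\bar\sigma$, which gives the norm bound. At $x^\star$, all $t_j$ equal $1$ and $s_j=\sigma_j$.

Let $x_\perp$ be the component of $x$ orthogonal to all $a_j$ and $e_j$. Then $x^\top J_jx=s_j^2+x_\perp^\top J_jx_\perp$, so $x_\perp$ enters $p$ only through
\[
\tfrac12\|x_\perp\|^2+\tfrac\Lambda2\sum_j(t_j-t_{j-1})\,x_\perp^\top J_jx_\perp.
\]
At $x^\star$, this contributes zero gradient, an identity block in the Hessian, and no mixed second derivatives. We may therefore set $x_\perp=0$. The remaining partial derivatives at $x^\star$ are
\begin{align*}
\partial_{t_0}p&=1-\tfrac\Lambda2+\Lambda-\tfrac\Lambda2\sigma_1^2,&
\partial_{t_j}p&=1+\tfrac\Lambda2(\sigma_j^2-\sigma_{j+1}^2)\quad(0<j<m),\\
\partial_{t_m}p&=m+\tfrac\Lambda2\sigma_m^2-2\bar\sigma-\gamma,&
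\partial_{s_j}p&=\sigma_j-\sigma_j,
\end{align*}
and all of them vanish.

Now take a direction $h$ with $h_\perp=0$. Write
\[
u_j=t_j(h),\qquad\omega=u_m,\qquad d_j=u_j-u_{j-1},\qquad s_j(h)=\sigma_j\omega+w_j.
\]
Then $\|h\|^2=\sum_{j<m}u_j^2+m\omega^2+\|\omega\sigma+w\|^2$, and
\begin{align*}
h^\top H_{x^\star}h={}&\|h\|^2+2\Lambda u_0^2+\Lambda\sum_jd_j^2+2\Lambda\sum_j\sigma_j(\sigma_j\omega+w_j)d_j\\
&+3\Lambda\|w\|^2-2\bar\sigma\omega^2-4\omega\,\sigma^\top(\omega\sigma+w)-2\gamma\omega^2.
\end{align*}
If $\|h\|=1$, then $\sum_ju_j^2\le1$, $m\omega^2\le1$ and $\|w\|\le3$. Each displayed term is then $O(m)$, which proves the upper bound.

For the lower bound, summation by parts gives
\[
\Lambda\sum_j\sigma_j^2d_j=(\Lambda+2m)\omega-\Lambda u_0-2\sum_{j<m}u_j.
\]
Substituting this and the value of $\gamma$, we find
\begin{align*}
h^\top H_{x^\star}h={}&\sum_{j<m}u_j^2+2\Lambda u_0^2+\Lambda\sum_j(d_j^2+2\sigma_jw_jd_j)+(1+3\Lambda)\|w\|^2\\
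&+(\Lambda+m-\bar\sigma)\omega^2-2\omega\,\sigma^\top w-2\Lambda\omega u_0-4\omega\sum_{j<m}u_j.
\end{align*}
We apply the four inequalities
\begin{align*}
d_j^2+2\sigma_jw_jd_j&\ge-2w_j^2,&2\omega\,\sigma^\top w&\le\|w\|^2+\bar\sigma\omega^2,\\
2\Lambda\omega u_0&\le2\Lambda u_0^2+\tfrac\Lambda2\omega^2,&4\omega u_j&\le\tfrac12u_j^2+8\omega^2.
\end{align*}
With $\Lambda=30m$ and $\bar\sigma\le2m$, they yield
\[
h^\top H_{x^\star}h\ge\tfrac12\sum_{j<m}u_j^2+\Lambda\|w\|^2+4m\omega^2.
\]
This is at least $\frac12\|h\|^2$, because $\|h\|^2\le\sum_{j<m}u_j^2+2\|w\|^2+5m\omega^2$.
\end{proof}

\subsection{Later Links Are Hidden}

Let $T_{\le i}$ be the third derivative of $p_0+\dots+p_i$. Let $\mathcal F_i$ be generated by $a_0,\dots,a_i$, by $J_1,\dots,J_i$, and by the random seed of the algorithm. For $i\le m$, the tensor $T_{\le i}$ is $\mathcal F_i$-measurable.

\begin{lem}\label{lem:hide}
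Let $1\le i<m$. Let $\Pi$ be the orthogonal projection onto an $\mathcal F_{i-1}$-measurable space of symmetric tensors of dimension at most $D$. Then
\[
\E\|\Pi(T-T_{\le i})\|_F\le Cm^2\big(\sqrt{D/\nu^7}+1/\nu\big).
\]
\end{lem}

\begin{proof}
Regard $\Pi$ as acting on all three-way tensors, so that symmetrizing its argument has no effect. The tensor $T-T_{\le i}$ is a sum of $O(m)$ symmetrized terms with coefficients $O(m)$. Each term is either $a_j^{\otimes3}$ with $j>i$, or a product $a\otimes Z$ from the following list, where $j,l\ge i$ and $j\ne l$ in the first row.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$a\otimes Z$ & $n_1$ & $n_2$ & $\|Z\|_F^2$ & $\tr Z$\\
\midrule
$a_j\otimes a_la_l^\top$ & $\nu^3$ & $\nu^3$ & $1$ & $1$\\
$a_j\otimes J_l$, with $j\ge i$ and $l>i$ & $\nu^3$ & $\nu^3$ & $2\nu^2$ & $0$\\
$a_m\otimes e_le_l^\top$, any $l$ & $\nu^3$ & $\nu^2$ & $1$ & $1$\\
$e_l\otimes a_ma_m^\top$, any $l$ & $\nu^2$ & $\nu^3$ & $1$ & $1$\\
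\bottomrule
\end{tabular}
\end{center}
Condition on $\mathcal F_{i-1}$ and, in the last two rows, also on $J_l$. Then $\Pi$ is fixed, and $a$ is a uniform unit vector in a space of dimension $n_1$. The matrix $Z$ is independent of $a$ and is invariant in law under orthogonal conjugation on a space of dimension $n_2$.

Write $Z=Z_0+(\tr Z/n_2)I$. The orthogonal group acts irreducibly on traceless symmetric matrices. Hence the second moment of $a\otimes Z_0$ is a multiple of the identity on a space of dimension at least $n_1n_2^2/2$. It follows that
\[
\E\|\Pi(a\otimes Z)\|_F\le\|Z\|_F\sqrt{\frac{2D}{n_1n_2^2}}+\frac{|\tr Z|}{\sqrt{n_2}}.
\]
In every row, this is at most $2\sqrt{D/\nu^7}+1/\nu$.

For $a=a_j$, write
\[
a^{\otimes3}=Z_0+\frac3{\nu^3+2}\operatorname{Sym}(a\otimes I),
\]
where $I$ is the identity on $X_j$. The last term has norm at most $3\nu^{-3/2}$. The tensor $Z_0$ is the orthogonal projection of $a^{\otimes3}$ onto the traceless symmetric tensors. These form an irreducible representation of dimension $\binom{\nu^3+2}3-\nu^3\ge\nu^9/6$. Thus
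\[
\E\|\Pi a^{\otimes3}\|_F\le\sqrt{6D/\nu^9}+3\nu^{-3/2}.
\]
Summing over the terms proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $m=\lfloor\kappa/C_1\rfloor$ and $R=2\sqrt m$. The absolute constant $C_1\ge4$ is chosen so that the upper bound in Lemma~\ref{lem:hard} is at most $\kappa/8-1$. Every realization of $p$ then belongs to $\mathcal P$. For a small constant $c_0$, it suffices to treat algorithms with $m-1$ rounds. Put $\delta_1=\min\{\delta,1/(C_2m^3)\}$, where $C_2$ is fixed below.

\emph{An idealized run.} Identify each linear functional with a symmetric tensor. Let $\Pi_i$ project onto the span of the functionals requested in rounds $1,\dots,i$, and let $\Pi_0=0$. In round $i$, answer with the tensor
\[
\widetilde T_i=T-\sum_{l=1}^i(\Pi_l-\Pi_{l-1})(T-T_{\le l}).
\]
The answers are determined by
\begin{equation}\label{eq:answers}
\Pi_i\widetilde T_i=\sum_{l=1}^i(\Pi_l-\Pi_{l-1})T_{\le l}.
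\end{equation}
The input $b=-\frac\Lambda2a_0$ is $\mathcal F_0$-measurable. By induction, $\Pi_i$ is $\mathcal F_{i-1}$-measurable and the answers in round $i$ are $\mathcal F_i$-measurable. The output $\widehat x$ is therefore $\mathcal F_{m-1}$-measurable, and so is independent of $a_m$.

Each $\Pi_i$ has rank at most $Kmn^2\le9Km^3\nu^6$. Lemma~\ref{lem:hide} gives
\[
\E\max_{i<m}\|\widetilde T_i-T\|_F\le\sum_{l<m}\E\|\Pi_l(T-T_{\le l})\|_F\le Cm^{9/2}\sqrt{K/\nu}.
\]
Choose $\nu=\lceil C_3Km^9/\delta_1^2\rceil$ with $C_3$ large. Then $n\le(K\kappa/\delta)^C$, and with probability at least $0.95$,
\begin{equation}\label{eq:close}
\max_{i<m}\|\widetilde T_i-T\|_F\le\delta_1.
\end{equation}

Let $u$ be an $\mathcal F_{m-1}$-measurable unit vector in $X_m$ whose span contains the $X_m$-component of $\widehat x$. Since $\E(u^\top a_m)^2=\nu^{-3}$, we have $(u^\top a_m)^2\le1/4$ with probability at least $1-4\nu^{-3}\ge0.95$. The $X_m$-component of $x^\star$ is $\sqrt m\,a_m$, so on this event
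\begin{equation}\label{eq:far}
\|\widehat x-x^\star\|\ge\tfrac12\sqrt{3m}>0.43R.
\end{equation}

\emph{Part (a).} Let the oracle follow the idealized run as long as $\|\widetilde T_i-T\|_F\le\delta_1$, and answer exactly afterwards. Its answers are $\delta$-accurate. With probability at least $0.9$, both \eqref{eq:close} and \eqref{eq:far} hold, and the actual run coincides with the idealized one. Averaging over the random construction gives a fixed $p\in\mathcal P$ on which the algorithm fails with probability at least $0.9$.

\emph{Part (b).} Fix a realization satisfying \eqref{eq:close} and \eqref{eq:far}. Let $p'$ have the same $b$ and $Q$ as $p$, and the tensor $T'=\widetilde T_{m-1}$. For every $i<m$, the projection $\Pi_iT'$ equals the right side of \eqref{eq:answers}. The deterministic algorithm with exact access to $p'$ therefore reproduces the idealized run and returns the same $\widehat x$.

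It remains to check that $p'\in\mathcal P$ and to locate its minimizer. We have $\|T'\|\le\tau$ with $\tau=Cm^2\ge1$, and
\[
\|\nabla p'(x^\star)\|\le2\delta_1m,\qquad\|\nabla^2p'(x^\star)-H_{x^\star}\|\le2\delta_1\sqrt m.
\]
Fix $C_2$ so large that the first bound is below $1/(128\tau)$ and the second is at most $1/4$. Lemma~\ref{lem:test}, with $\lambda=1/4$, gives a strict local minimizer $x'$ of $p'$ with $\|x'-x^\star\|\le1/8$. The Hessian of $p'$ at $x'$ lies between $I/8$ and $\kappa I/8$, and $\|x'\|\le R$. Thus $p'\in\mathcal P$. By \eqref{eq:far} and $R\ge2$,
\[
\|\widehat x-x'\|>0.43R-\tfrac18>R/3.
\]
This proves the theorem. \qed

\end{document}
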